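# A LOCAL ASSOCIATIVE MEMORY BEYOND ISOLATION: EXACT CAPACITY FOR MISSING COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A memory that may decline to answer gives each stored item a bounded region, and its capacity depends on how far these regions may overlap. The known retrieval guarantees for the escape and retrieval field (ERF) allow no overlap. For random memories that lose a fraction $t<1/2$ of their squared norm, they give the capacity exponent $\frac14\ln\frac1{4t(1-t)}$. We remove the isolation requirement and find the exact exponent for retrieving every memory from every coordinate mask within this loss, including masks chosen after seeing the store. The exponent is an explicit optimum over two real variables. It is strictly larger than the isolation exponent, and it is positive exactly for $t<0.7222\ldots$. Below it, every run stays clear of all other supports and converges geometrically. Above it, for equal norms, some masked cue is assigned to the wrong memory. A more general formula covers masks followed by adversarial angular noise and contains the isolation exponent as an endpoint. We also prove that, for any store and any radii, every run either converges or escapes.

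## 1 INTRODUCTION

Completing a stored item from a part of it is the basic task of an associative memory (Hopfield, 1982; Krotov & Hopfield, 2016; Ramsauer et al., 2021). The escape and retrieval field of Anonymous (2026) can also refuse a cue. Each item attracts the state only within a ball, its support, and an outward drift removes states that meet no support. Larger supports admit cues with more missing, but they run into one another sooner. How many items can the field hold when any set of coordinates, up to a given loss, may be missing?

The existing answer is a certificate. For $K$ independent uniform directions in $\mathbb R^d$, supports that tolerate the loss of a fraction $t$ of the squared norm are pairwise disjoint with high probability when $(\ln K)/d$ stays below

$$\Lambda_{\rm iso}(t)=\tfrac14\ln\frac1{4t(1-t)},\qquad 0<t<\tfrac12 .$$

For equal norms this threshold is sharp for disjointness (Anonymous, 2026, Theorem 10 and Corollary 11). It leaves the capacity for missing coordinates open, because two supports may intersect in a place that no masked cue reaches. That paper gives no retention guarantee once supports overlap, and it checks convergence within a support only numerically. For modern Hopfield networks, Lucibello & Mézard (2024) compute thresholds for random initial states and name worst-case initial states as an open direction.

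We determine the capacity without isolation. There are three difficulties. Each memory has exponentially many masked cues. A run that begins in one support alone may later cross another. Finally, a union bound over pairs need not be sharp, since the pairs that dominate it could involve vectors too rare to occur in the store.

Our contributions are:

- **An exact tolerance–capacity relation.** We give the threshold for masks combined with adversarial angular noise (Theorem 4). For masks alone it exceeds $\Lambda_{\rm iso}$ at every tolerance and moves the limit of exponential capacity from $t=1/2$ to $t=0.7222\ldots$ (Theorem 5). As $t\to0$, the gain in the exponent tends to $\frac12\ln2$.
- **Retention among overlapping supports.** For any family of cues, a bound on collisions between cues and other memories extends to entire runs, at the price of a factor $6d^2$ in probability (Theorem 3).
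- **Convergence of the discrete update.** Runs in one well converge at a dimension-free rate (Proposition 1), and every run of every field converges or escapes (Theorem 2).

## 2 THE FIELD WITHOUT ISOLATION

We first recall the field of Anonymous (2026), then describe the long-run behaviour of its update, and then pass from cues to runs. Appendix A contains the proofs.

### 2.1 Supports, field and update

Place the reference point at the origin and fix $\kappa\in(0,e^{-1/2})$ and $\theta\in(0,\pi/2)$. Memory $m_i\in\mathbb R^d$ has radius $R_i>0$ and open support $B_i=B(m_i,R_i)$. Write $S(x)=\{i:x\in B_i\}$, $w_i(x)=\kappa^{\|x-m_i\|^2/R_i^2}$ and $u(x)=x/\|x\|$, with $u(0)=0$. Up to a positive factor, the energy and its gradient field are

$$E(x)=-\sum_{i=1}^K\frac{R_i\,(w_i(x)-\kappa)_+}{2\ln(1/\kappa)}-\kappa\|x\|,\qquad G(x)=\sum_{i\in S(x)}\frac{w_i(x)}{R_i}(x-m_i)-\kappa u(x). \tag{1}$$

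A *run* from a cue $x_0$ is the sequence

$$x_{n+1}=x_n-\frac{\ell(x_n)}{\max(1,W(x_n))}\,G(x_n),\qquad W(x)=\ell(x)\sum_{i\in S(x)}\frac{w_i(x)}{R_i}. \tag{2}$$

Here $\ell(x)$ is the mean of $\{R_i:i\in S(x)\}$ with weights $w_i(x)$, and $\ell(x)=\|x\|\sin\theta$ if $S(x)$ is empty. In the latter case a step multiplies the state by $1+\kappa\sin\theta$. A run *escapes* if this happens at all late steps. The *static rule* accepts $x_0$ when $S(x_0)\ne\emptyset$ and returns the index minimising $\|x_0-m_i\|/R_i$.

Except in Theorem 2, we use *geometric radii*: $m_i=\nu_iu_i$ with $\nu_i>0$, $\|u_i\|=1$ and $R_i=\nu_i\sin\theta$. Each support is then inscribed in a cone. For every unit vector $z$,

$$x\in B_i\ \Longrightarrow\ \angle(x,u_i)<\theta,\qquad\quad \angle(z,u_i)<\theta\ \Longrightarrow\ (\nu_i\cos\theta)\,z\in B_i. \tag{3}$$

### 2.2 Convergence and escape

Let $r_*$ be the unique root of $r\kappa^{r^2}=\kappa$ in $(0,1)$, and put $x_i^*=m_i+r_*R_iu_i$.

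**Proposition 1 (a single well attracts along an arc).** *In the field of memory $i$ alone, let $r_0=\|x_0-m_i\|/R_i<1$. The run stays in $B_i$, and each $u(x_n)$ lies on the shorter great-circle arc from $u(x_0)$ to $u_i$. There is $C=C(\kappa,\theta)$ such that, for $0<\varepsilon<1$,*

$$\|x_n-x_i^*\|\le\varepsilon R_i\qquad\text{whenever}\quad n\ge C\Big(1+\ln\frac1{\varepsilon(1-r_0)}\Big).$$

*If $x_0$ is an orthogonal projection of $m_i$, the factor $1-r_0$ can be omitted.*

**Theorem 2 (every run converges or escapes).** *For arbitrary memories, positive radii and cue, the run either escapes or satisfies $\sum_n\|x_{n+1}-x_n\|<\infty$. In the second case, if its limit is not the origin, all late states lie in $\bigcup_iB_i$.*

Overlap therefore cannot produce a cycle. It can change where a run ends, which the next result controls.

### 2.3 From cues to runs

A *random store* has independent directions $u_1,\dots,u_K$ drawn from the uniform law $\sigma$ on $S^{d-1}$, and arbitrary norms. A *cue family* assigns to each unit vector $u$ a set $\mathcal C(u)\subset B(u,\sin\theta)$, with Borel graph. The cues of memory $i$ are the points of $\nu_i\mathcal C(u_i)$.

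The store *holds* the family if, for every $i$ and every cue of memory $i$, all states of the run lie in $B_i$ and in no other support. The static rule then returns $i$, and the run converges to $x_i^*$ as in Proposition 1.

**Theorem 3 (runs cost a polynomial factor).** *Let $d\ge2$, let $u,u'$ be independent with law $\sigma$, and set*

$$p=\Pr\big(\angle(x,u')<\theta\text{ for some }x\in\mathcal C(u)\big).$$

*A random store holds the family with probability at least $1-6d^2K^2p$.*

## 3 CAPACITY AND TOLERANCE

We now compute the capacity for missing coordinates, with or without further noise. Throughout, $d\to\infty$ and $(\ln K)/d\to\lambda\in[0,\infty)$. "With high probability" means with probability tending to one. Appendix B contains the proofs.

### 3.1 Cues and the exponent

A *mask* is a diagonal matrix $P$ with entries in $\{0,1\}$. Its *loss* on a unit vector $u$ is $1-\|Pu\|^2$. Put $\theta_t=\arcsin\sqrt t$, so that a mask with loss $t$ gives $\angle(Pu,u)=\theta_t$. Fix a loss $t\in[0,1)$ and a noise angle $\zeta\ge0$ with

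$$\theta_t+\zeta\le\theta,\qquad \theta+\zeta<\pi/2, \tag{4}$$

and consider the family

$$\mathcal C_{t,\zeta}(u)=\big\{x\in B(u,\sin\theta):\ \angle(x,Pu)\le\zeta\text{ for some mask }P\text{ with }\|Pu\|^2\ge1-t\big\}. \tag{5}$$

It contains every masked cue $Pu$ with loss below $t$. For $t=0$ and $\zeta=\theta$ it is the whole support.

For $0<q\le1$, $0<\rho<\sqrt q$ and $\alpha,\beta\in(-1,1)$ with $k:=\alpha+\beta\ge0$, define

$$f(s)=\frac{\arccos(-s)}{\sqrt{1-s^2}},\qquad \Psi(\alpha,\beta;q,\rho)=\frac{f(\alpha)+f(\beta)}{\pi}\Big(\sqrt{1-\alpha^2+2q\alpha k}-k\rho\Big). \tag{6}$$

The rate function and the capacity exponent are

$$I(q,\rho)=-\ln\inf_{\alpha,\beta}\Psi(\alpha,\beta;q,\rho),\qquad \Lambda(t,\zeta,\theta)=\tfrac12\,I\big(1-t,\ \sqrt{1-t}\,\cos(\theta+\zeta)\big). \tag{7}$$

### 3.2 The exact threshold

**Theorem 4 (capacity without isolation).** *Assume Eq. (4).*

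*(i) If $\lambda<\Lambda(t,\zeta,\theta)$, a random store with arbitrary norms holds $\mathcal C_{t,\zeta}$ with high probability. A nonzero cue whose direction is independent of the store is, with high probability, rejected by the static rule, and its run escapes.*

*(ii) If $\lambda>\Lambda(t,\zeta,\theta)$ and the norms are equal, then with high probability some cue of one memory lies in the support of another.*

Lemma 8 gives $\Lambda(0,\theta,\theta)=\frac12\ln(1/\sin2\theta)=\Lambda_{\rm iso}(\sin^2\theta)$. The earlier threshold is thus the case in which the whole tolerance is spent on unstructured noise.

### 3.3 Missing coordinates

For $0<t<1$, take $\zeta=0$ and $\theta=\theta_t$, and write

$$\Lambda_{\rm mask}(t)=\Lambda(t,0,\theta_t)=\tfrac12I(1-t,1-t).$$

Let $\psi_c\approx1.206$ be the root of $\psi=\sin\psi\,(\sin\psi+\cos\psi)$ in $(0,\pi)$, and put

$$t_c=1-\frac{\sin^2\psi_c}{\pi}\approx0.7222 .$$

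**Theorem 5 (the gain over isolation, and failure above the threshold).**

*(i) $\Lambda_{\rm mask}(t)>0$ if and only if $t<t_c$.*

*(ii) $\Lambda_{\rm mask}(t)>\Lambda_{\rm iso}(t)$ for $0<t<\frac12$, and the difference tends to $\frac12\ln2$ as $t\to0$.*

*(iii) Let $\lambda>\Lambda_{\rm mask}(t)$ and let the norms be equal. With high probability there are $i\ne j$ and a mask $P$ with loss below $t$ on $u_i$ such that $Pm_i$ is strictly nearer to $m_j$ than to $m_i$. The static rule accepts this cue and returns a wrong memory. If also $\lambda<\frac12\ln(1/t)$, the cue can be chosen so that every state of its run is strictly nearer to $m_j$ than to $m_i$.*

The last range is nonempty, because $\Lambda_{\rm mask}(t)\le\frac14\ln(1/t)$. Beyond it rejection itself fails: for unit norms and $\lambda>\frac12\ln(1/t)$, an independent cue of norm $\sqrt{1-t}$ is accepted with high probability, by Eqs. (3) and (21).

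For equal norms and $\frac12<t<t_c$, a typical pair of supports overlaps, since its centres are at an angle close to $\pi/2<2\theta_t$. The field still retrieves exponentially many memories from all their masked cues.

Table 1: **Capacity exponents for missing coordinates.**

| Loss $t$ | 0.10 | 0.25 | 0.40 | 0.50 | 0.60 |
|---|---|---|---|---|---|
| Isolation certificate | 0.255 | 0.072 | 0.010 | 0 | none |
| $\Lambda_{\rm mask}(t)$, at least | 0.421 | 0.183 | 0.077 | 0.036 | 0.011 |
| $(\alpha,\beta)$ | (0.46, 0.89) | (0.38, 0.72) | (0.35, 0.52) | (0.35, 0.35) | (0.35, 0.11) |

Notes. The middle row is $-\frac12\ln\Psi$ at the listed point, rounded down.

The same exponent governs the softmax update of Ramsauer et al. (2021).

**Corollary 6 (modern Hopfield retrieval from every mask).** *For a random store of unit vectors, consider the step*

$$x\mapsto\frac{\sum_je^{Bd\langle x,u_j\rangle}u_j}{\sum_je^{Bd\langle x,u_j\rangle}}.$$

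*If $\lambda<\Lambda_{\rm mask}(t)$ and the constant $B$ is large enough, then with high probability the step sends every $Pu_i$ with loss at most $t$ to within $o(1)$ of $u_i$. If $\lambda>\Lambda_{\rm mask}(t)$, then with high probability some such cue gives another memory more weight than its source, for every $B>0$.*

## 4 DISCUSSION

**What the theorems establish.** Isolation is sufficient for retrieval from missing coordinates, but it understates both the capacity and the tolerance. The field, unchanged, attains the exponent at which nearest-neighbour identification of masked cues begins to fail. At exponential order, neither running the dynamics nor rejecting independent cues costs anything further.

**What the converse covers.** When every point of a support must be retrieved, $\Lambda_{\rm iso}$ remains optimal, and Eq. (7) reduces to it. Our converse for masks concerns equal norms and rules that compare whole vectors. It does not limit a rule that is told the mask and compares only the kept coordinates.

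**Where the results stop.** The directions are uniform, and the radii in the capacity theorems are geometric. For radii fitted to data, Theorem 2 gives convergence or escape but does not identify the limit. We determine the threshold for $(\ln K)/d$ and leave its lower-order terms open.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

Anonymous. A local associative memory that knows where it holds. Submission to ICLR 2027, 2026.

A. Baernstein II and B. A. Taylor. Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space. *Duke Mathematical Journal*, 43:245–268, 1976.

K. Balasubramanian and Z. Shi. Intrinsic associative memory on Riemannian manifolds: Curvature, capacity, and emergent modes. arXiv:2609.35948, 2026.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 18(2):556–572, 2007. Numbering as in arXiv:math/0601530.

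D. Comaniciu and P. Meer. Mean shift: A robust approach toward feature space analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 24(5):603–619, 2002.

B. Csikós. On the volume of flowers in space forms. *Geometriae Dedicata*, 86:59–79, 2001.

M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet. On a model of associative memory with huge storage capacity. *Journal of Statistical Physics*, 168(2):288–299, 2017.

A. El Gamal and E. C. van der Meulen. A proof of Marton's coding theorem for the discrete memoryless broadcast channel. *IEEE Transactions on Information Theory*, 27(1):120–122, 1981.

F. Elgorni and C. Lucibello. A minimal masked diffusion language model as an associative memory. arXiv:2611.36479, 2026.

M. Gaikwad. Algorithmic analysis of dense associative memory: Finite-size guarantees and adversarial robustness. arXiv:2604.12811, 2026.

B. Han and Z. Xu. Robustness properties of dimensionality reduction with Gaussian random matrices. arXiv:1501.01695, 2015.

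B. Hoover, Z. Shi, K. Balasubramanian, D. Krotov, and P. Ram. Dense associative memory with Epanechnikov energy. In *NeurIPS*, 2025.

J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proceedings of the National Academy of Sciences*, 79(8):2554–2558, 1982.

J. Y.-C. Hu, D. Wu, and H. Liu. Provably optimal memory capacity for modern Hopfield models: Transformer-compatible dense associative memories as spherical codes. In *NeurIPS*, 2024.

D. Krotov and J. J. Hopfield. Dense associative memory for pattern recognition. In *NeurIPS*, 2016.

C. Lucibello and M. Mézard. Exponential capacity of dense associative memories. *Physical Review Letters*, 132:077301, 2024.

T. Petrova, E. Polyachenko, and R. State. Geometric entropy and retrieval phase transitions in continuous thermal dense associative memory. arXiv:2604.07401, 2026.

H. Ramsauer et al. Hopfield networks is all you need. In *ICLR*, 2021.

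S. Santos, V. Niculae, D. McNamee, and A. F. T. Martins. Sparse and structured Hopfield networks. In *ICML*, 2024.

R. Yamasaki and T. Tanaka. Convergence analysis of mean shift. arXiv:2305.08463, 2023.

## A PROOFS FOR SECTION 2

Appendix A.1 treats one well, Appendix A.2 an arbitrary field, and Appendix A.3 the passage from cues to runs.

### A.1 Motion in one well

**Proof of Proposition 1.** Rescale so that $R_i=1$ and $\nu_i=1/\sin\theta$. Put $y_n=x_n-m_i$, $r_n=\|y_n\|$ and $w=\kappa^{r_n^2}$. Inside $B_i$, Eq. (2) reads

$$y_{n+1}=(1-w)y_n+\kappa u(x_n),\qquad x_{n+1}=\big((1-w)\|x_n\|+\kappa\big)u(x_n)+w\nu_iu_i. \tag{8}$$

*Distance.* Let $h(s)=(1-\kappa^{s^2})s+\kappa$ on $[-1,1]$. This function is increasing. It satisfies $h(s)>s$ for $s<r_*$, $h(s)<s$ for $r_*<s<1$, and $h'(r_*)<1<h'(1)$. Equation (8) gives $r_{n+1}\le h(r_n)<h(1)=1$, which is the invariance argument of Anonymous (2026).

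Fix $\bar r=(1+r_*)/2$. On $[\bar r,1)$ the ratio $(1-h(s))/(1-s)$ is bounded below by a constant greater than one. Hence $r_n\le\bar r$ for all $n\ge n_0$, where $n_0=O(1+\ln\frac1{1-r_0})$.

*Direction.* By Eq. (8), $x_{n+1}$ is a positive combination of $u(x_n)$ and $u_i$. This proves the claim about the arc. The first coefficient is at most $2\nu_i$ and the second at least $\kappa\nu_i$. So $\varphi_n=\angle(x_n,u_i)$ satisfies

$$\tan\varphi_n\le(1+\kappa/2)^{-n}\tan\theta.$$

The component of $y_n$ orthogonal to $u_i$ has norm at most $2\nu_i\tan\varphi_n$.

*Radial component.* For $\xi_n=\langle y_n,u_i\rangle$, these bounds and Eq. (8) give $\xi_{n+1}=h(\xi_n)+O((1+\kappa/2)^{-n})$. By the properties of $h$ and compactness, there is $\gamma<1$ with $|h(s)-r_*|\le\gamma|s-r_*|$ on $[-1,\bar r]$. Thus $|\xi_n-r_*|$ decays geometrically in $n-n_0$. All constants depend only on $\kappa$ and $\theta$.

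If $x_0$ is an orthogonal projection of $m_i$, then $y_0\perp x_0$. Hence $r_1^2\le(1-\kappa)^2+\kappa^2<1$, and we apply the bound from $x_1$. □

### A.2 Arbitrary overlaps

We use the nonsmooth Kurdyka–Łojasiewicz inequality (Bolte et al., 2007, Theorem 11). Let $E$ be locally Lipschitz and definable in an o-minimal structure, and fix a ball and a level $E_*$. Then there are $\epsilon>0$ and a continuous, increasing, definable $\Phi$ on $[0,\epsilon)$, of class $C^1$ on $(0,\epsilon)$ and with $\Phi(0)=0$, such that

$$\Phi'(E(x)-E_*)\,\|z\|\ge1$$

for every $x$ in the ball with $0<E(x)-E_*<\epsilon$ and every Clarke subgradient $z$ of $E$ at $x$. We may take $\Phi$ concave. Indeed, $\Phi'$ is monotone near zero, and if it is nondecreasing a linear function serves.

**Proof of Theorem 2.** The maps $s\mapsto(\kappa^{s/R_i^2}-\kappa)_+$ and $x\mapsto\|x\|$ are convex. Their supporting lines give, for all $x$ and $y$,

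$$E(y)\le E(x)+\langle G(x),y-x\rangle+\tfrac12L(x)\|y-x\|^2,\qquad L(x)=\sum_{i\in S(x)}\frac{w_i(x)}{R_i}.$$

So $-G(x)$ is a Fréchet subgradient of $-E$, and $G(x)$ is a Clarke subgradient of the locally Lipschitz function $E$. The step size in Eq. (2), multiplied by $L(x_n)$, is at most one. Therefore

$$E(x_n)-E(x_{n+1})\ge\tfrac12\|G(x_n)\|\,\|x_{n+1}-x_n\|. \tag{9}$$

If some $\|x_n\|$ exceeds $\max_i(\|m_i\|+R_i)$, the run escapes. Otherwise it is bounded, and $E(x_n)$ decreases to a limit $E_*$. If the limit is reached, Eq. (9) shows that the run is constant from then on.

In the remaining case we apply the inequality above, since $E$ is definable in the real exponential field. For large $n$, concavity and Eq. (9) give

$$\|x_{n+1}-x_n\|\le2\Phi(E(x_n)-E_*)-2\Phi(E(x_{n+1})-E_*).$$

The sum telescopes, so the length is finite. A step taken outside all supports has length $\kappa\|x_n\|\sin\theta$, so only finitely many occur when the limit is nonzero. □

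### A.3 The cost of following a run

For $C\subset S^{d-1}$, let $C^\vartheta$ be the set of unit vectors at angle less than $\vartheta$ from some point of $C$.

**Lemma 7 (adding arcs to a point).** *Let every point of $C$ be at angle less than $\theta$ from a unit vector $u$. Let $\widehat C$ be the union of the shorter arcs from $u$ to the points of $C$. Then $\sigma(\widehat C^{\,\theta})\le6d^2\sigma(C^\theta)$.*

**Proof of Lemma 7.** Countably many of the arcs already produce the open set $\widehat C^{\,\theta}$. By monotone convergence we may take $C$ finite.

*Enlarging the angle.* For $\gamma\ge1$ with $\gamma\theta\le\pi$,

$$\sigma(C^{\gamma\theta})\le\gamma^{d-1}\sigma(C^\theta). \tag{10}$$

To see this, note that each spherical Voronoi cell of $C$ is star-shaped about its centre. Along a geodesic from the centre that leaves the cell at distance $L$, the inequality $\sin\gamma s\le\gamma\sin s$ gives

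$$\int_0^{\min(L,\gamma\theta)}\sin^{d-2}s\,ds\le\gamma^{d-1}\int_0^{\min(L,\theta)}\sin^{d-2}s\,ds.$$

Integrating over directions and summing over cells proves Eq. (10).

*Moving centres towards $u$.* Let $Z$ be a finite set of unit vectors orthogonal to $u$. Write $z_\varphi=u\cos\varphi+z\sin\varphi$ and $Z_\varphi=\{z_\varphi:z\in Z\}$. We claim that

$$\sigma(Z_{\varphi'}^{\,\vartheta})\le\sigma(Z_\varphi^{\,\vartheta})\qquad\text{for }0\le\varphi'<\varphi\le\pi/2. \tag{11}$$

The cells $V_z=\{y:\langle y,z\rangle\ge\langle y,z'\rangle\text{ for all }z'\in Z\}$ partition the sphere up to a null set. Within $V_z$, the two sets in Eq. (11) coincide with the caps of angle $\vartheta$ about $z_{\varphi'}$ and $z_\varphi$.

Take $y\in V_z$ that is in the first cap but not the second. The reflection exchanging $z_{\varphi'}$ and $z_\varphi$ sends $y$ to a point $y+s(z_\varphi-z_{\varphi'})$ with $s>0$, which is in the second cap but not the first. This point is still in $V_z$, because

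$$\langle z_\varphi-z_{\varphi'},z-z'\rangle=(\sin\varphi-\sin\varphi')(1-\langle z,z'\rangle)\ge0.$$

The reflection preserves measure, so summing over cells proves Eq. (11).

*Rounding.* Put $\eta=\theta/d$. For $0\le j<d$, let $Z(j)$ collect the $z$ for which $z_\varphi\in C$ for some $\varphi\in[j\eta,(j+1)\eta)$. If $u\in C$, represent it by one arbitrary $z$. Every point of $\widehat C$ is within angle $\eta$ of some $Z(j)_{l\eta}$ with $0\le l\le j$, and every point of $Z(j)_{j\eta}$ is within angle $\eta$ of $C$. Equations (11) and (10) now give

$$\sigma(\widehat C^{\,\theta})\le\frac{d(d+1)}2\,\sigma(C^{\theta+2\eta})\le\frac{d(d+1)}2\,e^2\sigma(C^\theta)\le6d^2\sigma(C^\theta).\qquad\square$$

**Proof of Theorem 3.** Let $C_i$ be the set of directions of the cues of memory $i$, and form $\widehat C_i$ about $u_i$. Suppose that $u_j\notin\widehat C_i^{\,\theta}$ for all $j\ne i$. By Proposition 1 and Eq. (3), no single-well run from a cue of $i$ meets another support. By induction, these runs are also the runs of the full field. For each ordered pair, Lemma 7 gives

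$$\Pr(u_j\in\widehat C_i^{\,\theta})\le6d^2\,\mathbb E\,\sigma(C_i^\theta)=6d^2p.$$

A union bound completes the proof. □

## B PROOFS FOR SECTION 3

Appendix B.1 studies the minimisation in Eq. (7) and attaches to it a probability law on the plane. Appendix B.2 bounds the collision probability of one pair. Appendix B.3 shows that a colliding pair occurs when the union bound predicts one. Appendix B.4 assembles the theorems.

Throughout, $k=\alpha+\beta$, $F=f(\alpha)+f(\beta)$, and $\delta>0$ is given by

$$\begin{aligned}\delta^2&=1-\alpha^2+2q\alpha k\\&=1-\beta^2+k^2-2(1-q)\alpha k\\&=(1-q)(1-\alpha^2)+q(1-\beta^2)+qk^2.\end{aligned} \tag{12}$$

Thus $\Psi=F(\delta-k\rho)/\pi$. We write $D(\mu)$ for the relative entropy of a law $\mu$ with respect to the standard Gaussian of the same dimension, and $\mathsf H$ for differential entropy.

For $|s|<1$,

$$f(s)=\int_0^{\pi/2}\frac{d\phi}{1-s\sin\phi}.$$

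Define

$$g(s)=\int_0^{\pi/2}\frac{d\phi}{(1-s\sin\phi)^2},\qquad v(s)=\frac{f'(s)}{g(s)}.$$

Then

$$g=f+sf',\qquad f'=1+sg,\qquad v=s+1/g. \tag{13}$$

The middle identity follows by integrating the $\phi$-derivative of $-\cos\phi/(1-s\sin\phi)$.

The functions $f$ and $g$ are strictly increasing. So is $v$: it is the mean of $\sin\phi$ under the weight $(1-s\sin\phi)^{-2}$, and raising $s$ multiplies this weight by an increasing function of $\phi$. Since $g(-1)=2/3$ and $g(0)=\pi/2$, we have $v>1/2$ on $(-1,1)$ and $v(0)=2/\pi$.

Finally, $f(s)+f(-s)=\pi/\sqrt{1-s^2}$ and $k\ge0$ give

$$F\ge\frac{\pi}{\min(\sqrt{1-\alpha^2},\sqrt{1-\beta^2})}. \tag{14}$$

### B.1 The rate function and its extremal law

**Lemma 8 (bounds and attainment).** *Let $0<q\le1$ and $\rho=\sqrt q\cos\vartheta$ with $0<\vartheta<\pi/2$.*

*(i) $0\le I(q,\rho)\le\ln(1/\sin\vartheta)$, with equality on the right if $q=1$.*

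*(ii) $I$ is continuous on $\{0<\rho<\sqrt q<1\}$.*

*(iii) If $q<1$ and $I(q,\rho)>0$, the infimum in Eq. (7) is attained at a point with $k>0$.*

**Proof of Lemma 8.**

*(i) Bounds.* At $k=0$ we have $\Psi=1$. In general, Cauchy–Schwarz gives $\delta-k\rho\ge\sin\vartheta\sqrt{\delta^2-qk^2}$. With Eqs. (12) and (14), this gives $\Psi\ge\sin\vartheta$. For $q=1$, let $\beta\to1$ with $k=\sqrt{1-\beta^2}\cot\vartheta$. Then $\delta-k\rho=\sqrt{1-\beta^2}\sin\vartheta$ and $F\sqrt{1-\beta^2}\to\pi$.

*(ii) Continuity.* By Eq. (12), $k\le\delta/\sqrt q$, $\delta-k\rho\ge\delta(1-\rho/\sqrt q)$ and $|\partial_q\delta^2|\le\delta^2/\min(q,1-q)$. So $\ln\Psi$ is locally Lipschitz in $(q,\rho)$, uniformly in $(\alpha,\beta)$.

*(iii) Attainment.* The closure of the domain is a triangle, and $\Psi=1$ on the open side $k=0$. At points of the other two sides with $k>0$, $\Psi$ tends to infinity, because $F\to\infty$ and $\delta-k\rho\ge k(\sqrt q-\rho)$. Near the corner $(1,-1)$,

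$$\delta^2-\big(\sqrt{1-\alpha^2}+k\rho\big)^2=k\big(2q\alpha-2\rho\sqrt{1-\alpha^2}-k\rho^2\big)\ge0.$$

Near the corner $(-1,1)$,

$$\delta^2-\big(\sqrt{1-\beta^2}+k\rho\big)^2=k\big(k(1-\rho^2)-2(1-q)\alpha-2\rho\sqrt{1-\beta^2}\big)\ge0.$$

In both cases Eq. (14) gives $\Psi\ge1$. An infimum below one is therefore attained in the interior. □

To each $(\alpha,\beta;q,\rho)$ we attach a function of $(a,b)\in\mathbb R^2$. Here $a$ stands for a coordinate of a memory and $b$ for the same coordinate of a competitor. Put $M=(\delta(\delta-k\rho))^{-1/2}$ and

$$X=Ma,\qquad Y=M(\delta b-\alpha a),\qquad Q(a,b)=X^2+Y^2+2\alpha XY-2k(XY)_+. \tag{15}$$

Thus $Q=X^2+Y^2-2\beta|XY|$ where $XY>0$, and $Q=X^2+Y^2-2\alpha|XY|$ elsewhere. Polar integration over the four quadrants gives

$$\int e^{-Q/2}\,da\,db=\frac{2F}{M^2\delta}=2\pi\Psi. \tag{16}$$

Let $a,b$ be random variables with $\mathbb Ea^2=\mathbb Eb^2=1$, and let $\chi$ be any $\{0,1\}$-valued random variable. Write $q'=\mathbb E[a^2\chi]$ and $\rho'=\mathbb E[ab\chi]$. We have $X^2+Y^2+2\alpha XY=M^2((1-\alpha^2)a^2+\delta^2b^2)$ and $(XY)_+\ge XY\chi$. Hence

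$$\mathbb EQ\le2-2kM^2\big[\delta(\rho'-\rho)-\alpha(q'-q)\big]. \tag{17}$$

The left side does not involve $\chi$. This is what allows one function to control many masks at once.

**Lemma 9 (the extremal law).** *Let $q<1$ and $I(q,\rho)>0$, and let $(\alpha,\beta)$ be a minimiser. Let $\mu$ have density proportional to $e^{-Q/2}$, and let $\chi=\mathbf 1[b/a>\alpha/\delta]$. Then $D(\mu)=I(q,\rho)$, and under $\mu$*

$$\mathbb Ea^2=\mathbb Eb^2=1,\qquad \mathbb E[a^2\chi]=q,\qquad \mathbb E[ab\chi]=\rho,\qquad \mathbb E[ab]=qk/\delta.$$

*Moreover,*

$$\frac{g(\alpha)}{g(\beta)}=\frac{1-q}{q},\qquad \alpha+v(\beta)=k+\frac1{g(\beta)}=\frac{\delta\rho}{q}. \tag{18}$$

**Proof of Lemma 9.** The two stationarity equations are

$$f'(\beta)=FM^2(\delta\rho-q\alpha),\qquad f'(\alpha)=FM^2\big(\delta\rho-qk+(1-q)\alpha\big).$$

With Eq. (13), they give

$$\begin{aligned}g(\alpha)+g(\beta)&=F+FM^2(k\delta\rho+1-\delta^2)=FM^2,\\ \beta g(\beta)-\alpha g(\alpha)&=f'(\beta)-f'(\alpha)=FM^2(qk-\alpha).\end{aligned}$$

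Since $k>0$, the solution is $g(\beta)=FM^2q$ and $g(\alpha)=FM^2(1-q)$. This proves Eq. (18).

Almost surely $\chi=\mathbf 1[XY>0]$, and polar integration gives

$$\mathbb E[X^2\chi]=\frac{g(\beta)}F,\quad \mathbb E[X^2(1-\chi)]=\frac{g(\alpha)}F,\quad \mathbb E[XY\chi]=\frac{f'(\beta)}F,\quad \mathbb E[XY(1-\chi)]=-\frac{f'(\alpha)}F.$$

Substituting Eq. (15) yields all the stated moments except $\mathbb Eb^2$. By symmetry $\mathbb EY^2=\mathbb EX^2=M^2$, so

$$M^2\delta^2\,\mathbb Eb^2=\mathbb E(Y+\alpha X)^2=M^2\big(1+\alpha^2+2\alpha(qk-\alpha)\big)=M^2\delta^2.$$

For this $\chi$, Eq. (17) is an equality, so $\mathbb EQ=2$. Then $\mathsf H(\mu)=1+\ln(2\pi\Psi)$ and $D(\mu)=\ln(2\pi e)-\mathsf H(\mu)=-\ln\Psi$. □

For $0<q<1$, define $\psi\in(0,\pi)$ and $\rho_0(q)$ by

$$q=\frac{\psi-\sin\psi\cos\psi}{\pi},\qquad \rho_0(q)=\frac{\sin^2\psi}{\pi}. \tag{19}$$

These are $\mathbb E[a^2\chi]$ and $\mathbb E[ab\chi]$ for the standard Gaussian law and $\chi=\mathbf 1[b/a>\cot\psi]$.

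**Lemma 10 (where the rate is positive).** *For $q<1$, $I(q,\rho)>0$ if and only if $\rho>\rho_0(q)$. Also $q>\rho_0(q)$ if and only if $q>1-t_c$, and $1-t_c>0.277$.*

**Proof of Lemma 10.** If $\rho\le\rho_0(q)$, Eq. (17) gives $\mathbb EQ\le2$ under the standard Gaussian. Gibbs' inequality and Eq. (16) give $\ln(2\pi\Psi)\ge\ln(2\pi e)-\frac12\mathbb EQ$. So $\Psi\ge1$ everywhere.

For the converse, take $(\alpha,\beta)=(\cos\psi,-\cos\psi)$. There $\Psi=1$ and

$$\partial_\beta\ln\Psi=\frac{\sin\psi-\psi\cos\psi}{\pi\sin^2\psi}+\frac{q\cos\psi}{\sin^2\psi}-\frac{\rho}{\sin\psi}=\frac{\rho_0(q)-\rho}{\sin\psi}.$$

If $\rho>\rho_0(q)$, raising $\beta$ slightly makes $\Psi<1$.

As a function of $\psi$, $\pi(q-\rho_0)$ vanishes at $0$, equals $\pi$ at $\pi$, and has derivative $2\sin\psi(\sin\psi-\cos\psi)$. So it changes sign exactly once, at $\psi_c$, where $q=\rho_0=1-t_c$. It is negative at $1.205$ and positive at $\pi/2$. Hence $1-t_c>\sin^2(1.205)/\pi>0.277$. □

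**Lemma 11 (location of the minimiser).** *In Lemma 9, assume also $\rho\le q$. Then $\alpha<v(\beta)$ and $\delta\le q(4-k)$.*

**Proof of Lemma 11.** By Eq. (18), $\alpha+v(\beta)=k+1/g(\beta)\le\delta$. By Lemma 10, $q>0.277$.

*Case $q\ge1/2$.* Equation (18) gives $\alpha\le\beta<v(\beta)$. As $\alpha\le k/2\le qk$, we have $\delta^2\le1+(q-\frac14)k^2$. Together with $k<\delta$, this gives $k<\delta\le2/\sqrt{5-4q}$. Hence

$$\delta+qk\le\frac{2(1+q)}{\sqrt{5-4q}}\le4q,$$

where the last step is equivalent to $(1-q)(16q^2-3q-1)\ge0$.

In the remaining cases $q<1/2$. Then $\alpha>\beta$, so $\alpha>0$ and $\delta^2\le1+\alpha\beta$. Also $\delta^2\le1+q^2k^2$, so the second claim follows once we show

$$8q^2(2-k)\ge1. \tag{20}$$

*Case $q<1/2$ and $\beta\le0$.* Here $\delta\le1$. Since $v(\beta)>1/2$, we get $\alpha<v(\beta)$. Since $g(\beta)\le\pi/2$, we get $k\le1-2/\pi$. Thus $8q^2(2-k)>8(0.277)^2(1.636)>1$.

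*Case $q<1/2$ and $\beta>0$.* Here $v(\beta)>2/\pi$ and $k<2\alpha$, so

$$(\alpha+2/\pi)^2\le\delta^2\le1+(4q-1)\alpha^2.$$

With $q<1/2$, this gives $\alpha<0.47<v(\beta)$.

Suppose that Eq. (20) fails. Then $k<0.94$ forces $q<0.35$, and the same display improves to $\alpha<0.4$. Now $k<0.8$ forces $q<1/3$, so $g(\alpha)>2g(\beta)>\pi$ by Eq. (18). But Eq. (13) gives

$$g(\alpha)<g(0.4)=\frac{f(0.4)+0.4}{0.84}<3.06,$$

a contradiction. □

### B.2 Collisions of one pair

**Lemma 12 (all masks at once).** *Let $0<\vartheta<\pi/2$ and $\cos^2\vartheta\le q\le1$. For independent $u,u'$ with law $\sigma$,*

$$\Pr\big(\text{some mask }P\text{ has }\|Pu\|^2\ge q\text{ and }\angle(Pu,u')\le\vartheta\big)\le e^{-dI(q,\sqrt q\cos\vartheta)+o(d)}.$$

**Proof of Lemma 12.**

*The largest loss is the worst.* Let $J(s)=I(s,\sqrt s\cos\vartheta)$ on $[\cos^2\vartheta,1]$. On this interval $\rho=\sqrt s\cos\vartheta\le s$. At a point $s<1$ with $J(s)>0$, hold a minimiser fixed. By Eq. (18) and Lemma 11,

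$$\frac{d}{ds}(\delta-k\rho)=k\Big(\frac\alpha\delta-\frac\rho{2s}\Big)=\frac k{2\delta}\big(\alpha-v(\beta)\big)<0.$$

So $J(s')\ge J(s)$ for all $s'>s$ close enough to $s$. The same is true where $J(s)=0$. Since $J$ is continuous on $[\cos^2\vartheta,1)$, it is nondecreasing there. Lemma 8(i) extends this to $s=1$.

*Finitely many test functions.* Fix $\eta>0$. For each $s\in[q,1]$, choose $(\alpha,\beta)$ with $\Psi(\alpha,\beta;s,\sqrt s\cos\vartheta)\le e^{-J(q)+\eta}$, and let $Q_s$ be the function in Eq. (15).

Suppose that a mask $P$ satisfies $\angle(Pu,u')\le\vartheta$. Apply Eq. (17) to $(a,b,\chi)=(\sqrt d\,u(l),\sqrt d\,u'(l),P_{ll})$, where $u(l)$ is the $l$-th coordinate and $l$ is uniform on $\{1,\dots,d\}$. It shows that

$$\sum_lQ_s\big(u(l),u'(l)\big)\le2+\eta$$

whenever $\|Pu\|^2$ lies in a neighbourhood of $s$ that does not depend on $d$. Finitely many such neighbourhoods cover $[q,1]$. It suffices to bound the probability of the displayed event for one $s$.

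*A volume bound.* Realise $u,u'$ as the directions of independent standard Gaussian vectors $z,z'$. Independently of the directions, both squared norms are within $d^{2/3}$ of $d$ with high probability. On that event the joint Gaussian density is $(2\pi e)^{-d}e^{o(d)}$.

As $Q_s$ is the minimum of two quadratic forms, the displayed event then implies $\sum_lQ_s(z(l),z'(l))\le(2+\eta)d+o(d)$. By Eq. (16) and Markov's inequality, this set has Lebesgue measure at most $(2\pi\Psi)^de^{(1+\eta/2)d+o(d)}$. The probability is therefore at most $e^{-dJ(q)+3\eta d/2+o(d)}$. Let $\eta\to0$. □

### B.3 A colliding pair in the store

The law $\mu$ describes the coordinates of a colliding pair. For such a pair to occur at $\lambda$ just above $D(\mu)/2$, each of its two vectors must also be common enough to occur in the store. The next lemma shows that it is.

**Lemma 13 (each marginal carries at most half the cost).** *In Lemma 9, assume also $\rho\le q$. Then both marginals of $\mu$ have relative entropy at most $I(q,\rho)/2$.*

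**Proof of Lemma 13.**

*Reduction.* Let $r=\mathbb E[ab]=qk/\delta$, and let $N$ be the relative entropy of $\mu$ with respect to the centred Gaussian with the same covariance. Then

$$I(q,\rho)=N-\tfrac12\ln(1-r^2).$$

Since $\mathsf H(b\mid a)\le\mathsf H(b-ra)\le\frac12\ln(2\pi e(1-r^2))$, the marginal of $a$ has relative entropy at most $N$. The same holds for $b$. It suffices to prove $e^N\le(1-r^2)^{-1/2}$.

Lemma 11 gives $r\ge k/(4-k)$. With $\Gamma=2/(2-k)$, it is therefore enough to show

$$e^N\le A:=\frac{1+\Gamma}{2\sqrt\Gamma}=\Big(1-\frac{k^2}{(4-k)^2}\Big)^{-1/2}.$$

*Polar form.* The quantity $N$ is invariant under invertible linear maps. Use the coordinates $(X+Y)\sqrt{(1-\beta)/2}$ and $(X-Y)\sqrt{(1-\alpha)/2}$, with polar form $(\varrho,\phi)$. Then $Q=\varrho^2\Omega(\phi)$, where

$$\Omega(\phi)=1+k\min\Big(\frac{\cos^2\phi}{1-\beta},\frac{\sin^2\phi}{1-\alpha}\Big)\in[1,\Gamma].$$

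Let $\langle\cdot\rangle$ denote the uniform average over $\phi$. In these coordinates the entropy is $\ln(2\pi e\langle\Omega^{-1}\rangle)$, and $\mathbb E\varrho^2=2\langle\Omega^{-2}\rangle/\langle\Omega^{-1}\rangle$. The determinant of the covariance is at most $(\mathbb E\varrho^2/2)^2$. Hence

$$e^N\le\langle\Omega^{-2}\rangle/\langle\Omega^{-1}\rangle^2.$$

Put $T=(\Omega-1)(\Gamma-\Omega)/\Omega^2$. We show below that $\langle T\rangle\ge A-1$. Expanding $T$ then gives

$$\Gamma\langle\Omega^{-2}\rangle\le A\big(2\sqrt\Gamma\langle\Omega^{-1}\rangle-1\big)\le A\Gamma\langle\Omega^{-1}\rangle^2,$$

which is the required bound.

*The average of $T$.* The circle splits into eight arcs, each joining an axis to a maximum of $\Omega$. On one arc, measure $\phi\in[0,\phi_1]$ from the axis, where $\phi_1<\pi/2$. Substitute $\sin\phi=\sin\phi_1\sin\xi$ with $\xi\in[0,\pi/2]$. Then

$$\Omega=1+(\Gamma-1)\sin^2\xi,\qquad T=\tfrac14(\Gamma-1)^2\,\Omega^{-2}\sin^22\xi,$$

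and $d\phi$ is proportional to $\omega(\xi)\,d\xi$, where

$$\omega=\frac{\cos\xi}{(1-\sin^2\phi_1\sin^2\xi)^{1/2}},\qquad \omega'=-\frac{\cos^2\phi_1\sin\xi}{(1-\sin^2\phi_1\sin^2\xi)^{3/2}}.$$

So $\omega$ is decreasing and concave.

Write $\operatorname{av}$ for the uniform average over $\xi$. Two integrations by parts give $\operatorname{av}(\omega\cos4\xi)=\frac1{16}\operatorname{av}(\omega''(1-\cos4\xi))\le0$. Hence $\operatorname{av}(2\omega\sin^22\xi)\ge\operatorname{av}\omega$. Both $\omega$ and $\Omega^{-2}$ decrease, so Chebyshev's integral inequality with the weight $2\sin^22\xi$ gives

$$\operatorname{av}(T\omega)\ge\operatorname{av}(T)\operatorname{av}(2\omega\sin^22\xi)\ge\operatorname{av}(T)\operatorname{av}(\omega).$$

Finally, $\operatorname{av}\Omega^{-1}=\Gamma^{-1/2}$ and $\operatorname{av}\Omega^{-2}=(1+\Gamma)/(2\Gamma^{3/2})$, so $\operatorname{av}T=A-1$. Thus $T$ has $\phi$-average at least $A-1$ on every arc. □

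The following is a form of the mutual covering lemma of El Gamal & van der Meulen (1981). We include its second-moment proof because we also need to keep the other memories away.

**Lemma 14 (finding the pair).** *Let $\mu$ have a positive density on $\mathbb R^2$, with $\mathbb Ea^2=\mathbb Eb^2=1$ and $D(\mu)<2\lambda$. Suppose that both marginals have relative entropy below $\lambda$. Let $\chi$ be the indicator of a Borel set and let $\eta>0$. With high probability, a random store has $i\ne j$ and a mask $P$ with*

$$\big|\|Pu_i\|^2-\mathbb E[a^2\chi]\big|<\eta,\qquad \big|\langle Pu_i,u_j\rangle-\mathbb E[ab\chi]\big|<\eta.$$

*If $\chi\equiv1$, the mask is the identity. If $\lambda<\ln(1/\sin\theta)$, the choice can be made so that $\operatorname{span}(u_i,u_j,Pu_i)$ meets no third support.*

**Proof of Lemma 14.** Write $u_i=z_i/\|z_i\|$ with independent standard Gaussian vectors $z_i$. Let $D=D(\mu)$, and let $D_1,D_2$ be the relative entropies of the marginals.

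Consider the functions $a^2$, $b^2$, $a^2\chi$ and $ab\chi$, together with the log-likelihood ratios of $\mu$ and its marginals against the standard Gaussian. Let $\mathcal T\subset\mathbb R^d\times\mathbb R^d$ be the set on which the coordinate average of each of these seven functions is within $\epsilon$ of its $\mu$-mean. For small $\epsilon$, any $(z_i,z_j)\in\mathcal T$ has the required properties, with $P_{ll}=\chi(z_i(l),z_j(l))$.

By the law of large numbers, $\mu^{\otimes d}(\mathcal T)\to1$. A change of measure shows that, for large $d$, $\mathcal T$ has Gaussian measure $p_d\ge\frac12e^{-d(D+\epsilon)}$. Likewise, the conditional likelihood ratios show that every section of $\mathcal T$, with either vector fixed, has Gaussian measure at most

$$s_d=e^{-d(D-\max(D_1,D_2)-2\epsilon)}.$$

Let $n=\lfloor K/2\rfloor$, and let $\mathcal N$ count the pairs $i\le n<j\le2n$ with $(z_i,z_j)\in\mathcal T$. Pairs with no common index are independent, so

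$$\frac{\operatorname{Var}\mathcal N}{(\mathbb E\mathcal N)^2}\le\frac1{n^2p_d}+\frac{2s_d}{np_d}\to0$$

for small $\epsilon$. Hence $\mathcal N/\mathbb E\mathcal N\to1$ in probability.

For the last claim, the squared distance from a uniform unit vector to a fixed three-dimensional subspace has law $\mathrm{Beta}(\frac{d-3}2,\frac32)$. It is below $\sin^2\theta$ with probability $O(\sqrt d)\sin^{d-3}\theta$. By Eq. (3), given a counted pair, some third support meets its span with probability $O(K\sqrt d)\sin^{d-3}\theta=o(1)$. By Markov's inequality, the number of counted pairs for which this happens is $o(\mathbb E\mathcal N)$ in probability. □

### B.4 The capacity theorems

We use the standard cap bounds, proved for example in Anonymous (2026, Lemma 9):

$$\frac{\sin^{d-1}\theta}{\sqrt{2\pi d}}\le\sigma(\{u\}^\theta)\le\frac12\sin^{d-1}\theta. \tag{21}$$

**Proof of Theorem 4.** Put $q=1-t$, $\vartheta=\theta+\zeta$ and $\rho=\sqrt q\cos\vartheta$. By Eq. (4), $q\ge\cos^2\vartheta$, so $\rho\le q$.

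*(i) Below the threshold.* If a cue in $\mathcal C_{t,\zeta}(u)$ is within angle $\theta$ of $u'$, its mask satisfies $\angle(Pu,u')\le\vartheta$. By Lemma 12 and Theorem 3, the store fails to hold the family with probability at most

$$6d^2K^2e^{-dI(q,\rho)+o(d)}\to0.$$

Lemma 8(i) gives $\lambda<\frac12\ln(1/\sin\theta)$. By Eqs. (3) and (21), the ray through an independent cue meets a support with probability at most $\frac K2\sin^{d-1}\theta\to0$. When it meets none, the static rule rejects the cue and the run escapes along the ray.

*(ii) Above the threshold.* First let $t>0$. By continuity, choose $q'\in(q,1)$ so that $\rho'=\rho q'/q$ satisfies $I(q',\rho')<2\lambda$. Note that $\rho'\le q'$.

There is then a law $\mu$ satisfying the hypotheses of Lemma 14, and a sector $\chi=\mathbf 1[b/a>s]$, with $\mathbb E[a^2\chi]=q'$ and $\mathbb E[ab\chi]\ge\rho'$. If $I(q',\rho')>0$, this follows from Lemmas 9 and 13. If $I(q',\rho')=0$, the standard Gaussian serves, by Lemma 10 and Eq. (19).

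The ratio $\mathbb E[ab\chi]/\mathbb E[a^2\chi]$ is the mean of $b/a$ on $\{b/a>s\}$ under the weight $a^2$, so it increases strictly with $s$. After raising $s$ slightly, the ratio exceeds $\rho/q$ while $\mathbb E[a^2\chi]$ still exceeds $q$. Lemma 14 gives, with high probability, $i\ne j$ and $P$ with

$$\|Pu_i\|^2>q,\qquad \langle Pu_i,u_j\rangle>\frac\rho q\,\|Pu_i\|^2>\|Pu_i\|\cos\vartheta. \tag{22}$$

For $t=0$, apply Lemma 14 with $\chi\equiv1$ to a Gaussian law with unit variances and correlation $\rho'$ slightly above $\cos\vartheta$. Its marginals are standard and its relative entropy is $-\frac12\ln(1-\rho'^2)$, which is below $2\lambda$ by Lemma 8(i).

In both cases $\angle(Pu_i,u_j)<\theta+\zeta$. If $\zeta>0$, choose a unit vector $z$ on the arc from $u(Pu_i)$ to $u_j$ with $\angle(z,Pu_i)<\zeta$ and $\angle(z,u_j)<\theta$. If $\zeta=0$, take $z=u(Pu_i)$. Either way, Eq. (4) gives $\angle(z,u_i)<\theta$. By Eq. (3), $(\nu_i\cos\theta)z$ is a cue of memory $i$ and lies in $B_j$. □

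**Proof of Theorem 5.** Here $\rho=q=1-t$.

*(i) Positivity.* This is Lemma 10.

*(ii) Comparison.* For $t<1/2$, take the law of Lemma 9. From $\mathbb E[a^2\chi]=\mathbb E[ab\chi]=q$, Cauchy–Schwarz gives $\mathbb E[b^2\chi]>q$. The inequality is strict because $\mu$ has a density. Hence $|\mathbb E[ab(1-\chi)]|<t$, and $r=\mathbb E[ab]>1-2t>0$. The Gaussian maximises entropy for a given covariance, so

$$2\Lambda_{\rm mask}(t)=D(\mu)\ge-\tfrac12\ln(1-r^2)>-\tfrac12\ln\big(4t(1-t)\big)=2\Lambda_{\rm iso}(t).$$

Lemma 8(i) gives $\Lambda_{\rm mask}(t)\le\frac14\ln(1/t)$. For the reverse bound as $t\to0$, fix $\alpha\in(0,1)$ and take $\beta=\sqrt{1-2(1+\alpha)t}$. By Eq. (12), $\delta-kq\sim2t$, while $F\sim\pi/\sqrt{2(1+\alpha)t}$. So $\Psi\sim\sqrt{2t/(1+\alpha)}$. Since $\alpha$ can be arbitrarily close to one,

$$\Lambda_{\rm mask}(t)=\tfrac14\ln(1/t)+o(1)=\Lambda_{\rm iso}(t)+\tfrac12\ln2+o(1).$$

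*(iii) Wrong retrieval.* Equation (22) now gives a loss below $t$ and $\langle Pu_i,u_j-u_i\rangle>0$. For equal norms, this says that $Pm_i$ lies in $B_i$ and is nearer to $m_j$.

If $\lambda<\frac12\ln(1/t)=\ln(1/\sin\theta)$, use the last claim of Lemma 14. The run from $Pm_i$ then stays in $\operatorname{span}(u_i,u_j,Pu_i)$ and meets no third support. By Eq. (2), each step has the form

$$x_{n+1}=c_0x_n+c_im_i+c_jm_j,\qquad c_0>0,$$

where $c_l=w_l(x_n)\mathbf 1[x_n\in B_l]/\max(1,W(x_n))$ for $l=i,j$. Put $\Delta_n=\langle x_n,m_j-m_i\rangle$. If $\Delta_n>0$, then $x_n$ is nearer to $m_j$, so $c_j\ge c_i$ and

$$\Delta_{n+1}=c_0\Delta_n+(c_j-c_i)\big(\|m_i\|^2-\langle m_i,m_j\rangle\big)>0.$$

Induction completes the proof. □

**Proof of Corollary 6.** Below the threshold, choose $t'>t$ with $\lambda<\Lambda_{\rm mask}(t')$. By Lemma 12 and a union bound, with high probability $\langle Pu_i,u_j\rangle\le\sqrt{1-t'}\,\|Pu_i\|$ for all $j\ne i$ and all masks with loss at most $t$ on $u_i$. The source's score then exceeds every other score by at least

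$$\Delta=\sqrt{1-t}\,\big(\sqrt{1-t}-\sqrt{1-t'}\big)>0.$$

The error after one step is at most $2Ke^{-Bd\Delta}$, which tends to zero for $B>\lambda/\Delta$. Above the threshold, use the cue of Theorem 5(iii). □

## C RELATED WORK

**Capacity from separation.** The closest work is Anonymous (2026). The field, its geometric radii, the fixed point $x_i^*$, the invariance of an isolated support, geometric escape and the exponent $\Lambda_{\rm iso}$ all come from that paper. Exponential capacity for binary patterns was proved by Demircigil et al. (2017). For continuous patterns, pairwise separation underlies the guarantees for modern and sparse Hopfield networks (Ramsauer et al., 2021; Santos et al., 2024), their connection with spherical codes (Hu et al., 2024), and compactly supported energies (Hoover et al., 2025; Balasubramanian & Shi, 2026). These results protect a stored point or a full ball around it. Theorem 4 protects a structured set of cues inside balls that overlap, and has a matching converse.

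**Random and adversarial corruption.** Lucibello & Mézard (2024) obtain exponential thresholds and basin sizes for random initial states by statistical-mechanics methods, and Petrova et al. (2026) study thermal noise. Gaikwad (2026) gives sufficient conditions against adversarial bit flips at polynomial load. Elgorni & Lucibello (2026) analyse reconstruction from masked tokens in a diffusion model. Han & Xu (2015) study norm preservation by Gaussian matrices after arbitrary row erasures. We know of no earlier exact exponent for the simultaneous retrieval of random spherical patterns from all coordinate masks.

**Tools.** Equation (11) is a special case of the Kneser–Poulsen monotonicity under continuous contractions on the sphere (Csikós, 2001). Our proof of it uses the reflection familiar from two-point symmetrisation (Baernstein & Taylor, 1976), and Eq. (10) is the usual Bishop–Gromov comparison argument. The volume bound in Lemma 12 is exponential tilting, and Lemma 14 follows El Gamal & van der Meulen (1981). The quadratic majorant in Theorem 2 is that of mean shift (Comaniciu & Meer, 2002), extended to the drift term. The step from descent to finite length follows Absil et al. (2005), and Yamasaki & Tanaka (2023) use the Łojasiewicz inequality in this way for mean shift.
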